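\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\Proof}{\noindent{\bf Proof.~~}}
\newcommand{\eproof}{\hfill\rule{2.2mm}{3.0mm}\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\title{Fast Rank One Recovery from a Single Convolution\\ at a Constant Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank one relaxation of phase retrieval replaces the unknown matrix $xx^*$ by $xy^*$. For the Fourier frame the relaxed problem is {\it blind deconvolution}: two images with known supports are to be recovered from their convolution. Its stability constant tends to zero as the number $d$ of pixels grows. We prove that, for independent complex Gaussian images of comparable sizes in two dimensions, it can nevertheless be solved at a signal-to-noise ratio independent of $d$. No mask, random subspace or second exposure is used. The result holds for any fixed number of factors, and the Fourier magnitudes of the convolution already determine every factor up to the trivial ambiguities. After a precomputation that does not involve the data, the algorithm takes $O(d\log d)$ operations. The proof combines a local rigidity theorem for factorizations with a multiscale synchronization based on the edges of the supports.
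\end{abstract}

\section{Introduction}

Let $f,g\in L^2(\R^2)$ have compact supports. The Fourier transform of $f*g$ is the product $\widehat f\,\widehat g$ of two entire functions, so either factor can be found once the other is known. In astronomy, microscopy and imaging through scattering media, neither factor is known and the convolution is measured with noise. Can both factors still be found? This is the {\em blind deconvolution} problem.

The question also arises in phase retrieval. Given a frame $\{\mathbf f_i\}$, Cai, Liu and Wang \cite{CLW} relax the equations $\mathbf f_i^*xx^*\mathbf f_i=b_i$ to $\mathbf f_i^*xy^*\mathbf f_i=b_i$. Their aim is a fast and robust method that does not depend on a random frame. They prove injectivity for generic frames, an error bound under a stability condition, and convergence of an alternating scheme to a critical point. These results give no recovery guarantee for the Fourier frame, from which the subject comes. For that frame $\mathbf f_i^*xy^*\mathbf f_i=\widehat x_i\overline{\widehat y_i}$, so the relaxed problem is the following one.

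\medskip
\noindent{\bf The Rank One Recovery Problem.}~~{\em Two images with known supports are convolved, and noise carrying a fixed fraction of the energy is added. Can the images be recovered however large they are, and can this be done quickly?}
\medskip

In one dimension even exact data do not suffice, since roots can be exchanged between two polynomials. Earlier approaches fall into three groups: (A) factoring a polynomial in two variables, (B) optimization with a random subspace constraint, and (C) changing the measurements.

The first group rests on the irreducibility of generic polynomials in two variables. Hayes \cite{Hayes} deduced uniqueness for Fourier phase retrieval from it. Lane and Bates \cite{LB} proposed to deconvolve by separating the components of the complex zero set, and numerical factorization algorithms were developed in \cite{KMYZ}. These works do not give a noise tolerance that is uniform in the size of the image. Barnett, Epstein, Greengard and Magland \cite{BEGM} showed that translations make Fourier phase retrieval ill-conditioned. On the other hand, an information-theoretic calculation of Elser and Eisebitt \cite{EE} predicts a noise threshold for the phase retrieval of random objects.

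The second group has strong guarantees, for convex programs \cite{ARR} and for gradient descent \cite{LLSW}, including optimal rates under random noise \cite{CFWY}. There is also a version for Fourier magnitudes \cite{AAH}. In all of them at least one factor lies in a known random subspace. This randomness replaces the Fourier frame by a well-conditioned one, and a support constraint does not provide it.

The third group adds masks or further exposures. Coded diffraction patterns are the main example, see \cite{CLS} and the recent work \cite{HL}. They require control over the experiment.

In this paper we solve the problem for random images in two dimensions, with only the supports known. We prove more: any fixed number $J$ of images can be recovered from the noisy Fourier {\em magnitudes} of their convolution, at a constant noise level and in nearly linear time. The case $J=1$ is classical phase retrieval, and our concern is $J\ge2$. For $J\geq2$ we know of no earlier proof that a constant noise level can be tolerated, even with the phases available and with unlimited computation.

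The proof has two parts. In Section 2 we show that the data in a window of bounded size determine the factors at its center, up to a compact group. The key is a local form of the Euler--Jacobi residue identity \cite{GH}, which makes the idea of \cite{LB} quantitative. In Section 3 we synchronize the windows. Comparing neighbors cannot be expected to work, because Abbe et al.\ \cite{AMMSS} proved that noisy phase synchronization is impossible on the planar grid. We use their idea of merging blocks of growing size, which they applied to the group $\Z_2$, and we add long-range comparisons supplied by the edges of the supports. Known supports are also used to remove phase errors in radar autofocus \cite{MDM}.

\section{Rank One Recovery for the Fourier Frame}

\subsection{Main results}
Fix positive integers $J,p_1,\dots,p_J$, and put $p=\sum p_j$ and $Q=2p+1$. Let $\Lambda_j$ be the $p_jn\times p_jn$ square array of points with unit spacing centered at the origin. The images $x_j\in\C^{\Lambda_j}$ have independent standard complex Gaussian entries, so there are $d\asymp n^2$ unknowns. Set
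\[
\psi_j(z)=\frac1{p_jn}\sum_{k\in\Lambda_j}x_j[k]e^{2\pi ik\cdot z/n},\qquad z\in\C^2 .
\]
We call the points of $(Q^{-1}\Z)^2$ {\em grid points}, and write $\Gamma$ for those in $[0,n)^2$. The data are
\begin{equation}\label{data}
b(s)=|\psi_1(s)\cdots\psi_J(s)+\sigma w(s)|,\qquad s\in\Gamma,
\end{equation}
extended periodically, where the $w(s)$ are independent standard complex Gaussians. The product has mean square $1$, so the signal-to-noise ratio is $\sigma^{-2}$.

The {\em twin} of an image $x$ is $\overline{x[-k]}$. Its transform is $\psi^*(z)=\overline{\psi(\bar z)}$. Two tuples of images are {\em equivalent} if they differ by unimodular factors, by taking twins, and by permuting images of equal size. Equivalent tuples give data with the same distribution.

\begin{theo}\label{main}
There are $\sigma_0,c>0$, depending only on $p_1,\dots,p_J$, with the following property. Fix $0<\sigma\le\sigma_0$. From the data \eqref{data}, the algorithm of Section 3 computes $\hat x_1,\dots,\hat x_J$ such that, with probability tending to $1$ as $n\to\infty$,
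\[
\|\hat x_j-x_j'\|\le\sigma^c\|x'_j\|,\qquad j=1,\dots,J,
\]
for some tuple $(x'_j)$ equivalent to $(x_j)$. Its expected cost is $O_\sigma(d\log d)$ operations, after a precomputation of expected cost $O_\sigma(d^{3/2})$ that does not use the data.
\end{theo}

The quantity inside the modulus in \eqref{data} is, up to known factors, the discrete Fourier transform of the zero-padded array $x_1*\cdots*x_J$ plus white noise. If the noisy convolution is given only on its support, we can add the noise on the padding ourselves. The next theorem therefore answers the question of the introduction.

\begin{theo}\label{blind}
Suppose that the complex numbers $\psi_1(s)\cdots\psi_J(s)+\sigma w(s)$ are observed. Then Theorem \ref{main} holds with $x_j'=e^{i\theta_j}x_{\varpi(j)}$, where $\sum\theta_j=0$ and $\varpi$ permutes images of equal size. In particular, for $J=2$ the rank one matrix $x_1x_2^T$ is recovered with relative error at most $3\sigma^c$, up to transposition if $p_1=p_2$.
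\end{theo}

Both theorems are proved in Section \ref{conv}. They cannot be derived from a stability inequality such as the one assumed in \cite[Theorem 2.3]{CLW}.

\begin{prop}\label{unstable}
Let $J=2$. There is a pair $(x_1',x_2')$ with the same law as $(x_1,x_2)$ such that $\E|\psi_1\psi_2-\psi_1'\psi_2'|^2=O(1/n)$ at every grid point. With probability tending to $1$, it has relative distance at least $1$ from every pair equivalent to $(x_1,x_2)$.
\end{prop}

\Proof Shift the columns of $x_1$ cyclically one step to the right, and those of $x_2$ one step to the left. Then $\psi'_1=e^{2\pi is_1/n}\psi_1+e_1$ and $\psi_2'=e^{-2\pi is_1/n}\psi_2+e_2$. Each $e_j$ involves one column and has variance $O(1/n)$, which gives the first claim. The inner product of a shifted image with an original image or its twin is $O(n)$ in $L^2$, while the squared norms are of order $n^2$. \eproof

Thus adversarial noise of relative size $O(n^{-1/2})$ defeats every algorithm, and the randomness of the noise is needed.

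\subsection{Rigidity on a window}
At real points we regard $\Psi=(\psi_1,\dots,\psi_J)$ as a vector in $\R^{2J}$. Equivalence is then the action of a compact group $G\subset O(2J)$, generated by $O(2)^J$ and the permutations of factors of equal size. The $2J$ real components of $\Psi$ are independent. Those of $\psi_j$ have covariance
\begin{equation}\label{cov}
\tfrac12D_j(s_1-t_1)D_j(s_2-t_2),\qquad D_j(u)=\frac{\sin\pi p_ju}{p_jn\sin(\pi u/n)} .
\end{equation}
Hence $\Psi$ is stationary, its law is $G$-invariant, and its covariance operator on $\Gamma$ has norm $O(1)$. Its restrictions to the lines $z_2=y$, for integers $y$ distinct modulo $n$, are independent.

Throughout, $\ell$ is a large even integer and $n$ is large in terms of $\ell$. Constants $C,c>0$ may change from line to line. They depend only on the $p_j$ and on exponents already chosen.

Let $\F(\Psi)=\{\psi_1,\psi_1^*,\dots,\psi_J,\psi_J^*\}$. For $f\in\{\psi_j,\psi_j^*\}$ put $p_f=p_j$ and
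\[
[f]=|f|e^{-p_fH},\qquad H(z)=\pi(|\im z_1|+|\im z_2|).
\]
Derivatives of $f$ are given the same weight. Let $\Omega(\rho)=\{|z_1|,|z_2|\le\rho\}$, $\mu=\ell^{-K_1}$ and $\nu=\ell^{-K_2}$. Cover the integers of $[-\ell/2,\ell/2]$ by $O(\ell^{0.1})$ {\em runs} of $\lceil\ell^{0.9}\rceil$ consecutive integers in $[-\ell,\ell]$. We call $\Psi$ {\em regular} if the following conditions hold for all distinct $f,g\in\F(\Psi)$, and also hold with $z_1$ and $z_2$ exchanged.
\begin{itemize}
\item[(R1)] $[f]\le\ell$ on $\Omega(500\ell)$.
\item[(R2)] $[f]+[\nabla f]\ge\mu$ and $[f]+[\partial_1f]+[\partial_1^2f]\ge\mu$ on $\Omega(50\ell)$.
\item[(R3)] If $z_2\in Q^{-1}\Z$, $|z_2|\le\ell$ and $|z_1|\le2\ell$, then $[f]+[\partial_1f]\ge\mu$. If moreover $z_1$ is real or $|z_1|=2\ell$, then $[f]\ge\mu$.
\item[(R4)] $[f]+[g]\ge\nu$ at the points of $\Omega(50\ell)$ with $z_2\in\mathcal N:=\mu^3(\Z+i\Z+i/2)$.
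\item[(R5)] For each run $Y$, the mean over the circle $|z|=2\ell$ of
$|\avg_{y\in Y}(\log|f(z,y)|-\E\log|f(z,y)|)|$ is at most $\ell^{-0.1}$.
\end{itemize}

\begin{lem}\label{regular}
For suitable $K_1,K_2\ge1$, $\Psi$ is regular with probability $1-O(\ell^{-1/4})$.
\end{lem}

\Proof We have $\E[f]^2\le1$ everywhere, and $H$ varies by $O(1)$ on unit balls. The sub-mean value inequality gives $\E\sup_{\Omega(500\ell)}[f]^6\le C\ell^4$. So (R1) fails with probability $O(\ell^{-2})$.

Each of (R2)--(R4) asks a circular Gaussian vector in some $\C^a$ to avoid a small ball on a set of real dimension at most $2a-1$. Here we replace $\psi_j^*(z)$ by $\psi_j(\bar z)$. We claim that the weighted covariance of this vector is at least $\ell^{-C}I$. For a polynomial $q$ of degree at most $2$ with coefficient vector of norm $1$,
\[
\E|q(\partial)\psi_j(z)|^2=\avg_{k\in\Lambda_j}|q(2\pi ik/n)|^2e^{-4\pi k\cdot\im z/n}.
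\]
Keep only those $k/n$ in a square of side $1/\ell$ at the corner where the exponential is largest. For $z\in\Omega(50\ell)$ this gives the lower bound $\ell^{-C}e^{2p_jH}$. This settles (R2), (R3), and (R4) for independent factors. The vector $(\psi_j(z),\psi_j(\bar z))$ has covariance eigenvalues $V\pm1$, where $V=\E|\psi_j(z)|^2\ge1+c|\im z|^2$. For $z_2\in\mathcal N$ we get $V-1\ge c\mu^6V$, which settles the remaining case.

Cover the parameter set by $\ell^Ct^{1-2a}$ balls of radius $t$. If (R1) holds and the weighted vector has norm below $t$ somewhere, then by Cauchy's estimates it has norm below $C\ell t$ at one of the centers. This has probability at most $\ell^Ct^{1-2a}t^{2a}=\ell^Ct$. Choose first $K_1$ and then $K_2$ large.

In (R5) we average independent centered variables of constant variance. The quantity there has expectation $O(\ell^{-0.45})$. Markov's inequality and a union bound over the runs finish the proof. \eproof

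The next lemma passes from grid points to complex points.

\begin{lem}\label{interp}
Let $g$ be entire and let $\rho$ be large. Suppose that $|g(z)|\le e^{2p\pi|\im z|}$ for $|z|\le\rho$, and that $|g|\le t$ on $Q^{-1}\Z\cap[-\rho,\rho]$, where $t\ge e^{-\sqrt\rho}$. Then $|g(z)|\le C(\rho t)^{1/2}e^{2p\pi|\im z|}$ for $|z|\le\rho/10$.
\end{lem}

\Proof For real $|u|\le\rho/2$, integrate
\[
\frac{g(z)e^{-(z-u)^2/\rho}}{(z-u)\sin\pi Qz}
\]
around the rectangle with sides $\im z=\pm\rho/4$ and $\re z=u\pm\rho/4+O(1)$. Place the vertical sides midway between points of $Q^{-1}\Z$. On the contour $|g/\sin\pi Qz|\le Ce^{-\pi|\im z|}$, so the integral is $O(e^{-c\rho})$. The residue theorem gives $|g(u)|\le C\rho t$. Now apply the two constants theorem to $g(z)e^{\pm2p\pi iz}$ in the two half discs of radius $\rho/2$. At points with $|z|\le\rho/10$ the diameter has harmonic measure at least $1/2$. \eproof

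We record two facts about a member $f$ of a regular family. First, by (R1), (R2) and the implicit function theorem, near each point $z$ of
\[
Z_f=\{f=0\}\cap\Omega(45\ell)
\]
the zero set is a graph of slope at most $2$ over a disc of radius $\rho_0=c\mu/\ell$ in one of the coordinates. This graph contains all zeros within distance $\rho_0$ of $z$. In particular $Z_f$ has area at most $\ell^C$.

Second, for $|v|\le3\ell$ and $1\le\rho\le3\ell$,
\begin{equation}\label{count}
\rho-C\log\ell\le\#\{z:|z|<\rho,\ f(z,v)=0\}\le C(\rho+\log\ell),
\end{equation}
with roots counted by multiplicity. Indeed, by (R2) every unit disc of this slice contains a point where $[f]\ge c\mu$. By (R1) and subharmonicity, the integral of $|\log[f]|$ over the disc is $O(\log\ell)$. Let $\varphi$ be a smooth bump function at scale $\rho$. The formula $2\pi\sum_{\rm roots}\varphi=\int\log|f(\cdot,v)|\,\Delta\varphi$ then gives $\sum_{\rm roots}\varphi=p_f\int_\R\varphi+O(\log\ell)$, and \eqref{count} follows.

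The following lemma is a local substitute for irreducibility. It is the step that fails in one dimension. Let
\[
E=\{|z_1|<3\ell,\ |\re z_2|<2\ell,\ |\im z_2|<\ell^{1/4}\},
\]
and let $E'$ be the same set with the coordinates exchanged.

\begin{lem}\label{connected}
Let $\Psi$ be regular and $f\in\F(\Psi)$. Every locally constant function $\chi:Z_f\to\{0,1\}$ is constant on $Z_f\cap(E\cup E')$.
\end{lem}

\Proof Fix $v$ with $|\re v|<2\ell$ and $|\im v|<\ell^{1/4}$, and put $g=f(\cdot,v)$. Assume first that the roots of $g$ in $|z|<3\ell$ are simple. By Sard's theorem this holds for almost all $v$.

Suppose that $\chi(\cdot,v)$ takes both values on these roots, and let $m=\lceil\sqrt\ell\rceil$. By \eqref{count}, after replacing $\chi$ by $1-\chi$ if necessary, there are roots $w_1,\dots,w_m$ with $\chi=1$ at $w_1$ and $\chi=0$ at the others. On $Z_f$ consider the form
\[
\omega=\chi\,\frac{G_1(z_1)G_2(z_2)}{z_2-v}\,\frac{dz_2}{\partial_1f},\qquad
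G_1(z)=\frac{g(z)}{\prod_{i\le m}(z-w_i)},\qquad
G_2(z)=\Bigl(\frac{\sin u}{u}\Bigr)^{4m},
\]
where $u=p_f\pi(z-v)/(4m)$. The form $dz_2/\partial_1f=-dz_1/\partial_2f$ is holomorphic, of norm $1/|\nabla f|\le\mu^{-1}e^{-p_fH}$. On $Z_f$ we have $g(z_1)=f(z_1,v)-f(z_1,z_2)$. So $g(z_1)/(z_2-v)$ is holomorphic there and is bounded by $C\ell e^{p_f\pi(|\im z_1|+|\im v|)}$. Thus the only pole of $\omega$ is $(w_1,v)$. Its residue is $\prod_{i>1}(w_1-w_i)^{-1}$, of modulus at least $(6\ell)^{-m}$.

Let $\varphi$ be a smooth cutoff, equal to $1$ on $\Omega(30\ell)$ and supported in $\Omega(40\ell)$, with $|d\varphi|\le1$. By Stokes' theorem,
\begin{equation}\label{stokes}
(6\ell)^{-m}\le\Bigl|\int_{Z_f}d\varphi\wedge\omega\Bigr| .
\end{equation}
We have $|G_2(z_2)|\le e^{p_f\pi|\im(z_2-v)|}\min(1,|u|^{-4m})$. Where $|z_1|\ge30\ell$, the bounds above give
\[
|\omega|\le\ell^Ce^{C\ell^{1/4}}(27\ell)^{-m}.
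\]
Where $|z_2|\ge30\ell$, we have $|u|^{-4m}\le\ell^{-2m}$. Some circle about $z_1$ of radius at most $2m+1$ stays at distance at least $1$ from all the $w_i$. The maximum principle gives $|G_1(z_1)|\le\ell e^{Cm}e^{p_f\pi(|\im z_1|+|\im v|)}$, so $|\omega|\le e^{Cm}\ell^{-2m}$. As $Z_f$ has area at most $\ell^C$, these two bounds contradict \eqref{stokes} for large $\ell$.

So for almost all $v$ the function $\chi$ is constant on the roots in $|z|<3\ell$. By Hurwitz's theorem, each root of each slice is close to a root of every nearby slice. Hence $\chi$ is constant on the roots for every $v$, and its value is locally constant in $v$. This proves constancy on $Z_f\cap E$, and likewise on $Z_f\cap E'$. By \eqref{count}, the slice $v=0$ has a root in $E\cap E'$. \eproof

\begin{theo}\label{rigid}
There is $K_3$ with the following property. Let $\Psi$ and $\Phi=(\phi_1,\dots,\phi_J)$ be regular, and suppose that
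\[
\bigl||\psi_1\cdots\psi_J|-|\phi_1\cdots\phi_J|\bigr|\le3\ell^{1-K_3}
\]
at the grid points of $[-500\ell,500\ell]^2$. Then there is $U\in G$ such that, on the grid points of $[-\ell/2,\ell/2]^2$, each quotient $a=(U\Phi)_j/\psi_j$ satisfies $|a-1|\le\ell^{-0.04}$ and has total variation at most $\ell^{-0.04}$ along each row and column.
\end{theo}

\Proof Call a quantity {\em negligible} if it is $O(\ell^{-K})$, where $K$ can be made as large as we wish by increasing $K_3$. Apply Lemma \ref{interp} in each variable in turn. It shows that
\begin{equation}\label{close}
\Bigl|\prod_{f\in\F(\Psi)}f-\prod_{g\in\F(\Phi)}g\Bigr|e^{-2pH}\quad\text{is negligible on }\Omega(50\ell).
\end{equation}

\noindent{\em Step 1: matching the zero sets.}
Let $f\in\F(\Psi)$ and $z\in Z_f$. On the graph through $z$ the product $\prod_g[g]$ is negligible. So some $[g]$ is negligible over a fraction $1/(2J)$ of the boundary circle. By the Poisson inequality for $\log|g|$, it is negligible on all zeros of $f$ within distance $\rho_0/2$ of $z$.

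The zeros within distance $\rho_0/4$ of $z$ include a point with a coordinate in $\mathcal N$. By (R4), only one $[g]$ can be negligible on these zeros. Hence $g$ is determined by $z$ and is locally constant. By Lemma \ref{connected} there is a single $\tilde f\in\F(\Phi)$ with $[\tilde f]$ negligible on $Z_f\cap(E\cup E')$. The construction commutes with the operation $*$.

The map $f\mapsto\tilde f$ is onto, hence bijective. To see this, let $g\in\F(\Phi)$. By \eqref{count} it has a zero $z$ with $|z_1|<\ell$ and $z_2=i\mu^3/2$. By \eqref{close} some $[f](z)$ is negligible. By (R2), $f$ has a zero at negligible distance from $z$. So $[\tilde f](z)$ is negligible, and (R4) gives $\tilde f=g$.

\medskip
\noindent{\em Step 2: dividing along a row.}
Fix $y\in Q^{-1}\Z\cap[-\ell,\ell]$, and suppose that $p_{\tilde f}\le p_f$. By (R3) and \eqref{count}, the function $\tilde f(\cdot,y)/f(\cdot,y)$ has $O(\ell)$ poles in $|z|\le2\ell$. They are simple, have negligible residues, and lie at distance at least $c\mu/\ell$ from the boundary circle and from the real diameter. Subtracting the polar parts leaves a holomorphic function $a_{f,y}$. It differs negligibly from $\tilde f/f$ on the circle and on the diameter, and $|a_{f,y}|\le\ell^C$ in the disc.

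If $p_{\tilde f}<p_f$, then $a_{f,y}$ is negligible on half of the circle, and hence at $0$. This contradicts $|\tilde f/f|(0,y)\ge\mu/\ell$. So $p_{\tilde f}\ge p_f$ for all $f$, and equality holds because the map is a bijection. Thus some $U\in G$ satisfies $(U\Phi)_j=\tilde\psi_j$ for all $j$.

By \eqref{close} and (R3), $\prod_fa_{f,y}-1$ is negligible on the circle, hence in the disc. Therefore $|a_{f,y}|\ge\ell^{-C}$. Fix $f=\psi_j$ and let $\lambda_y=\log a_{f,y}$. Its real part is $O(\log\ell)$, so
\begin{equation}\label{slow}
|\lambda_y'|\le C\ell^{-1}\log\ell,\qquad|\lambda_y''|\le C\ell^{-2}\log\ell\qquad(|z|\le\ell).
\end{equation}
The same holds along columns. Hence $a=\tilde f/f$ has a logarithm on the grid points of $[-\ell,\ell]^2$ with Lipschitz constant $C\ell^{-1}\log\ell$. We choose the branches $\lambda_y$ to agree with it up to negligible errors.

\medskip
\noindent{\em Step 3: the quotient is almost constant.}
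For a run $Y$ let $\lambda=\avg_{y\in Y}\lambda_y$. The expectations in (R5) are the same for $f$ and $\tilde f$. So $|\re\lambda|$ has mean $O(\ell^{-0.1})$ on $|z|=2\ell$. By the Schwarz formula, $\lambda$ is within $O(\ell^{-0.1})$ of an imaginary constant on $|z|\le\ell$.

By the Lipschitz bound across the run, $\log a$ is within $O(\ell^{-0.1}\log\ell)$ of an imaginary constant on each row of $[-\ell/2,\ell/2]^2$. The same is true on each column, and hence on the whole square. Absorb this constant into $U$. Interpolating with the second bound in \eqref{slow} gives $|\lambda_y'|\le C\ell^{-1.05}\log\ell$ on $[-\ell/2,\ell/2]$, and likewise for columns. Both claims follow. \eproof

\section{Multiscale Synchronization Algorithm}

Theorem \ref{rigid} leaves one unknown element of $G$ for each window. Section \ref{alg} describes how to determine these elements, and Section \ref{conv} shows that the errors made at successive scales are summable.

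\subsection{The algorithm}\label{alg}
Let $\ell$ be the largest even integer with $\ell^{-K_3}\ge\sigma$, and put $\eta=1/300$. Set $\ell_0=\ell$ and $\ell_{k+1}=M_k\ell_k$. Take $M_k=\lceil\ell_k^\eta\rceil$ until the first index $m$ with $\ell_m^{1+3\eta}\ge n$, and take $M_m=\lfloor n/\ell_m\rfloor$. Then
\[
\ell_k^\eta\le M_k\le\ell_k^{3\eta}\quad(0\le k\le m),\qquad m=O(\log\log n).
\]
The {\em blocks of level $k$} are the squares of side $\ell_k$ that tile $[0,\ell_{m+1})^2$. A block of level $k+1$ has $M_k^2$ {\em children}. Two distinct blocks of one level are {\em collinear} if they lie in the same row or column. The {\em window} of a block of level $0$ is the concentric square of side $1000\ell$.

\medskip
\noindent{\bf Algorithm 1 (Initialization).} For each block $B$ of level $0$:
\begin{enumerate}
\item Quantize the data on its window to the integers $\lfloor\min(b(s),\ell^{J+1})/\sigma\rfloor$.
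\item Draw independent copies of $(\Psi,w)$ on the window until one produces the same quantized data.
\item Let $\hat\Phi_B$ be the restriction of that copy of $\Psi$ to $B$.
\end{enumerate}

The slow decay of $D_j$ in \eqref{cov} comes from the edges of the supports. We use it to compare distant blocks. For an $\R^{2J}$-valued array $f$ on a block $B$ of level $k$, let $\cS_Bf$ be the following quadruple of $2J\times\ell_k$ matrices. The columns of the first two are indexed by the integer heights $y$ in $B$ and equal
\[
\frac1{\ell_k}\,\Theta\sum_sf(s,y)\qquad\text{and}\qquad\frac1{\ell_k}\,\Theta\sum_sf(s+1/Q,y).
\]
Here $s$ runs over the even integer abscissas in $B$, and $\Theta$ multiplies the $j$-th factor by $(2p_j/\sin(\pi p_j/Q))^{1/2}$. Note that $\Theta$ commutes with $G$. The other two matrices are defined with the coordinates exchanged. From now on we give formulas for rows only, as those for columns are symmetric.

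Let $B$ lie to the left of $B'$ in one row, and let $X=(X^0,X^1,\dots)$ and $X'$ be quadruples belonging to them. Define
\[
T(X,X')=\frac{X^0(X'^1)^T}{\kappa(B,B')},\qquad
\kappa(B,B')=\frac1{\ell_k}\sum_{s,t}\frac1{n\sin(\pi(t-s+1/Q)/n)},
\]
where $s$ and $t$ run over the even abscissas in $B$ and $B'$. All terms of $\kappa$ are positive. If the corners of the blocks are at distance $r\ell_k$ modulo $n$, then $r\ge1$, and by \eqref{cov}
\begin{equation}\label{kappa}
\kappa(B,B')\ge c/r,\qquad\E\,T(\cS_B\Psi,\cS_{B'}\Psi)=I .
\end{equation}

Suppose quadruples $X_A$ are given for the $M^2$ children $A$ of a block $B$. Their {\em aggregate} $\cA_B(X_A)$ is obtained by forming $M^{-1}\sum X_A$ along each row of children and concatenating the results. Then $\cA_B(\cS_Af)=\cS_Bf$. Moreover
\begin{equation}\label{additive}
T(\cA_B(X_A),\cA_{B'}(X_{A'}))=\sum_{A,A'}\frac{\kappa(A,A')}{M^2\kappa(B,B')}\,T(X_A,X_{A'}),
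\end{equation}
where the sum is over collinear children. The weights are positive and add up to $1/M$ on each row.

Let $\pr$ denote a nearest point in $G$ for the Frobenius norm. At level $k$, let $\cl$ be the radial projection of a quadruple onto the ball of radius $\log\ell_k$. We also use orthogonal projections $\Pi_k$ of $\R^{\ell_k}$, specified below.

\medskip
\noindent{\bf Algorithm 2 (Synchronization).} Put $\hat X_B=\cl(\cS_B\hat\Phi_B)\Pi_0$ at level $0$. For $k=0,\dots,m$:
\begin{enumerate}
\item For collinear blocks of level $k$ at distance at most $\ell_k^{1+7\eta}$, put $\hat R(B,B')=\pr T(\hat X_B,\hat X_{B'})$.
\item For collinear blocks of level $k$ with a common parent, put $\hat P=\hat R$ if $k=0$. Otherwise put
\[
\hat P(B,B')=\pr\avg_{A,A'}\hat g_A\hat R(A,A')\hat g_{A'}^T,
\]
where the average is over collinear children of $B$ and $B'$. Set $\hat P(B',B)=\hat P(B,B')^T$ and $\hat P(B,B)=I$.
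\item In each block $B$ of level $k+1$, try each child $A_0$ as a root. For a child $A$ put $\hat g_A=\hat P(A_0,A_1)\hat P(A_1,A)$, where $A_1$ lies in the row of $A_0$ and the column of $A$. Keep the root that minimizes the average of $\|\hat g_A\hat P(A,A')-\hat g_{A'}\|^2$ over collinear children.
\item Put $\hat\Phi_B=\hat g_A\hat\Phi_A$ on each child $A$. If $k<m$, put $\hat X_B=\cl(\cA_B(\hat g_A\hat X_A))\Pi_{k+1}$.
\end{enumerate}
Extend the array on the single block of level $m+1$ by zero to $\Gamma$. Return the images $\hat x_j$ whose transforms fit it best in the least squares sense.

\medskip
The projections remove fixed directions in which errors might accumulate. They are precomputed one level at a time. Let $C_k$ be the expectation of $\sum X^TX$, summed over the four matrices of a quadruple of level $k$ just before $\Pi_k$ is applied. By stationarity $C_k$ does not depend on the block, and its trace is at most $\log^2\ell_k$. Estimate it by the empirical mean $\hat C_k$ over $\lceil\sqrt n\rceil$ fresh simulated instances. Choose $\Pi_k$ of corank $q_k=\lceil\ell_k^{1/10}\rceil$ with $\|\Pi_k\hat C_k\Pi_k\|_{\rm op}\le2q_k^{-1}\log^2\ell_k$, by removing leading eigenvectors. We have $\E\|\hat C_k-C_k\|^2\le n^{-1/2}\log^4\ell_k$. By Chebyshev's inequality, with probability $1-O(mn^{-0.3})$,
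\begin{equation}\label{calib}
\|\Pi_kC_k\Pi_k\|_{\rm op}\le3\ell_k^{-1/10}\log^2\ell_k\qquad(0\le k\le m).
\end{equation}
We regard the $\Pi_k$ as fixed and assume \eqref{calib}.

\subsection{Convergence}\label{conv}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|F\|_q=(\E\|F\|^q)^{1/q}$. For the analysis let $\zeta=\Psi+\sigma w'$, where $w'$ is a further independent white noise with values in $\C^J$.

To each block we assign an element $U_B\in G$ that aligns it with $\zeta$. At level $0$ it minimizes
\[
e_B(U)=\|\cS_B(U\hat\Phi_B-\zeta)\|+\bigl(\avg_B|U\hat\Phi_B-\zeta|^2\bigr)^{1/2}.
\]
At higher levels it minimizes
\[
W_B=\avg_A\|g_A-I\|^2,\qquad g_A=U_B\hat g_AU_A^T,
\]
where $A$ runs over the children of $B$. Aligned quantities carry no hat:
\[
\Phi_B=U_B\hat\Phi_B,\quad X_B=U_B\hat X_B,\quad R=U_B\hat RU_{B'}^T,\quad P=U_B\hat PU_{B'}^T .
\]
They satisfy the relations in steps 1, 2 and 4 with the hats removed.

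For $V\in G$, replacing $\zeta$ by $V\zeta$ while keeping $b$ and the random draws preserves the joint law. Since $G$ acts freely on almost every $\zeta|_B$, we can choose the minimizers measurably so that $U_B$ then becomes $VU_B$. This has two consequences. The $X_B$ are odd functions of $\zeta$ and have mean zero. The expectations of $T$, $R$ and $P$ commute with $G$ and are therefore diagonal.

\begin{lem}\label{base}
At level $0$ we have $\|e_B(U_B)\|_4\le\ell^{-1/40}$.
\end{lem}

\Proof The accepted copy is a sample from the conditional law given the quantized data. So it has the same marginal law as $(\Psi,w)$, and we may extend it to a field $\Phi$ distributed like $\Psi$. By Lemma \ref{regular}, with probability $1-O(\ell^{-1/4})$ both fields are regular about the center of $B$ and both noises are at most $\ell$ on the window. Theorem \ref{rigid} then applies.

The largest partial sum of $\Psi$ along the progressions used in $\cS_B$ has $L^4$ norm $O(\sqrt{\ell\log\ell})$. By summation by parts, the good event contributes $O(\ell^{-0.04}\log\ell)$. The quantity $e_B(I)$ is $O(1)$ in $L^8$, so the complement contributes $O(\ell^{-1/32})$. Replacing $\Psi$ by $\zeta$ costs $O(\sigma)$. \eproof

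The next lemma is deterministic. Part (B) says that the errors $g_A-I$ cancel to first order on average.

\begin{lem}\label{det}
\begin{itemize}
\item[\rm(A)] If $D$ is symmetric and $D\succeq\frac12I$, then $\|\pr T-I\|\le4\|T-D\|$ for every matrix $T$.
\item[\rm(B)] Let $V_B$ be the average of $\|P(A,A')-I\|^2$ over collinear children of $B$. Then $W_B\le CV_B$ and $\|\avg_A(g_A-I)\|\le CW_B$.
\end{itemize}
\end{lem}

\Proof (A) For $g=\pr T$ we have $\langle g-I,T\rangle\ge0$. Hence
\[
\langle g-I,T-D\rangle\ge\langle I-g,D\rangle=\tfrac12{\rm tr}\,(I-g)^TD(I-g)\ge\tfrac14\|g-I\|^2 .
\]

(B) Put $h_A=\hat g_AU_A^T$. The objective in step 3 is the average of $\|h_AP(A,A')-h_{A'}\|^2$. For the root $A_0$ we have $U_{A_0}h_A=P(A_0,A_1)P(A_1,A)$. So the objective is at most $CV_B$ on average over the roots, and hence for the chosen root. It follows that $\|h_A-h_{A'}\|^2$ has average at most $CV_B$ over collinear pairs. Using paths of two steps, the same holds over all pairs. Taking $U=h_{A'}^T$ for the best $A'$ shows that $W_B\le CV_B$.

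Since $U_B$ is a minimizer, $\avg(g_A-I)$ is orthogonal to the Lie algebra of $G$. For every $g\in G$, the matrix $g-I$ is within $C\|g-I\|^2$ of that Lie algebra. This gives the second bound. \eproof

We say that a random variable is {\em attached} to a set of blocks of level $0$ if it is a function of $\zeta$ on these blocks, of $b$ on their windows, and of the draws made for them. We also require its conditional moments given $\zeta$ and $b$ to grow at most polynomially, which is the case for all variables below. The quantities $X_B$ and $\Phi_B$ are attached to $B$, and $R(B,B')$ and $P(B,B')$ are attached to $B\cup B'$. The following lemma is proved in Appendix A.

\begin{lem}\label{decor}
Fix $\ep>0$, let $\ell$ be large in terms of $\ep$, and let $L\ge\ell$. Take two parallel strips of width $L$ whose positions differ by $rL$ modulo $n$, with $r\ge1$. Let $F$ and $F'$ be vector-valued, with $L^4$ norms at most $L^3$, and attached to at most $L^3$ blocks in the first and second strip respectively. Put $N(F)=\|F\|_2+L^{-10}$. Then
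\[
|\E\langle F,F'\rangle-\langle\E F,\E F'\rangle|\le\frac{L^\ep}{r}N(F)N(F').
\]
If $F$ and $F'$ are even in $\zeta$, then $L^\ep/r$ may be replaced by its square.
\end{lem}

For variables $F_1,\dots,F_M$ of this kind in disjoint parallel strips, summing over pairs gives
\begin{equation}\label{var}
{\rm Var}\sum F_i\le CL^\ep\log(2M)\sum N(F_i)^2 .
\end{equation}
For a random matrix put $s(Y)=\|\E Y^TY\|_{\rm op}^{1/2}$, and for a quadruple take the largest of the four values. Let $X$ and $Y$ be odd matrices attached to collinear blocks of side $L$. We have $\|XY^T\|^2=\langle X^TX,Y^TY\rangle$, and both factors are even. So the second part of the lemma gives
\begin{equation}\label{prod}
\|XY^T\|_2\le\|X\|_2\,s(Y)+\frac{L^\ep}r(\|X\|_4+L^{-5})(\|Y\|_4+L^{-5}).
\end{equation}
The factor $1/r$ here compensates for the division by $\kappa$ in $T$.

At level $k$ we write $u\prec v$ if $u\le\ell_k^{C\ep}v$, where $C$ does not depend on $k$, $\ep$ or $\ell$. We will take $\ep$ small and then $\ell$ large. By construction $\|X_B\|\le\log\ell_k$, and by \eqref{calib} $s(X_B)\prec\ell_k^{-1/20}$. Thus for any matrices of the quadruples of two collinear blocks of level $k$,
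\begin{equation}\label{gram}
\|X_BX_{B'}^T\|_2\prec1/r\quad\text{and}\quad\|T(X_B,X_{B'})\|_2\prec1\qquad\text{if }r\le\ell_k^{1/25}.
\end{equation}

Let $Y_B=\cS_B\zeta$ at level $0$. At higher levels let $Y_B=\cA_B(X_A)$, the aggregate without the errors $g_A$. Put $\gamma=\eta/10$.

\begin{prop}\label{induct}
For all blocks of level $k\le m$, the following hold.
\begin{itemize}
\item[\rm(A)] $\|X_B-Y_B\|_4\le\ell_k^{-\gamma/5}$.
\item[\rm(B)] For collinear blocks at any distance, $\|\E T(X_B,X_{B'})-I\|\le\sum_{i\le k}\ell_i^{-\gamma/6}\le\frac12$.
\item[\rm(C)] $\|R(B,B')-I\|_2\le\ell_k^{-\gamma/6}$ and $\|P(B,B')-I\|_2\le\ell_k^{-\gamma}$ whenever these are defined.
\end{itemize}
\end{prop}

\Proof We use induction on $k$, together with the identity
\begin{equation}\label{split}
T(X_B,X_{B'})-T(Y_B,Y_{B'})=T(X_B-Y_B,X_{B'})+T(Y_B,X_{B'}-Y_{B'}).
\end{equation}

At level $0$, each matrix of $Y_B$ has independent centered Gaussian columns of variance $O(1/\ell)$. So $s(Y_B)=O(\ell^{-1/2})$, and applying $\cl$ and $\Pi_0$ changes $Y_B$ by $O(\ell^{-0.45})$ in $L^4$. Lemma \ref{base} gives $\|X_B-Y_B\|_4\le2\ell^{-1/40}$. By \eqref{kappa} and the independence of integer rows, $T(Y_B,Y_{B'})$ has mean $I$ and standard deviation $O(r\ell^{-1/2})$. By Lemma \ref{decor}, the mean of \eqref{split} is $\prec\ell^{-1/40}$ at every distance. By \eqref{prod}, so is its $L^2$ norm for $r\le\ell^{7\eta}$. With Lemma \ref{det}(A), this proves all three claims.

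Now let $k\ge1$. Write $M=M_{k-1}$ and $\delta=\ell_{k-1}^{-\gamma}$. Since $\ell_k\le\ell_{k-1}^{1.01}$,
\begin{equation}\label{exps}
\delta\le\ell_k^{-0.99\gamma},\qquad M^{-1/5}\le\ell_k^{-1.8\gamma}.
\end{equation}
We will often use the following case of \eqref{var}. An average over the $M$ rows of children of variables with $L^2$ norm $\prec1$, each attached to its own row, has standard deviation $\prec M^{-1/2}$. Applying this to the row part and the column part of $V_B$, we get from Lemma \ref{det}(B)
\begin{equation}\label{W}
\E W_B\le C\delta^2,\qquad\|W_B\|_2\prec\delta^2+M^{-1/2}.
\end{equation}

\noindent{\em Step 1: proof of (A).}
The quadruples $X_B$ and $Y_B$ differ through the $g_A$, the projection and the clipping. We estimate these in turn.

Expanding the square gives
\[
\|\cA_B((g_A-I)X_A)\|^2\le CM^{-2}\sum_{A,A'}\|g_A-I\|\,\|X_AX_{A'}^T\|,
\]
where the sum runs over equal or collinear children and over the four matrices. By the Cauchy--Schwarz inequality, \eqref{gram} and \eqref{W}, its expectation is $\prec\delta$.

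Let $v\in\R^{\ell_k}$ be a unit vector, with pieces $v_i$ on the rows of children. Then $Y_Bv=M^{-1}\sum_i\sum_{A\text{ in row }i}X_Av_i$. Apply \eqref{var} within each row and then across the rows. This gives
\begin{equation}\label{spread}
s(Y_B)^2\prec M^{-1}\ell_{k-1}^{-1/10}=M^{-0.9}\ell_k^{-1/10}.
\end{equation}
Since $\Pi_k$ has corank $q_k$, it follows that $\E\|Y_B(I-\Pi_k)\|^2\prec M^{-0.9}$.

The map $\cl$ is a contraction and multiplies its argument by a scalar in $[0,1]$. Hence $\|X_B-\cl Y_B\|_2\prec\delta^{1/2}+M^{-0.45}$. This difference is bounded by $2\log\ell_k$, so its $L^4$ norm is $\prec\delta^{1/4}+M^{-1/5}$.

It remains to bound $Y_B-\cl Y_B$. By linearity, $Y_B$ is $\cS_B\zeta$ plus, for each $i<k$, the iterated aggregate of the differences $X_A-Y_A$ over the blocks $A\subset B$ of level $i$. By \eqref{var} and (A) at level $i$,
\[
\|Y_B\|_2\le C+C\sqrt{\log\ell_k}\sum_{i<k}\ell_i^{\ep/2-\gamma/5}\le\log\ell_k .
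\]
The squared norm of each matrix of $Y_B$ is the average over the rows of $M^{-1}\sum_{A,A'}{\rm tr}\,X_AX_{A'}^T$. These terms are $\prec1$ in $L^2$ by \eqref{gram}. Thus $\|Y_B\|^2$ has standard deviation $\prec M^{-1/2}$. Since $\|Y_B-\cl Y_B\|^2\le(\|Y_B\|^2-\log^2\ell_k)_+$, we get $\|Y_B-\cl Y_B\|_4\prec M^{-1/4}$. By \eqref{exps}, $\|X_B-Y_B\|_4\prec\ell_k^{-0.24\gamma}$. This gives (A) for small $\ep$.

\medskip
\noindent{\em Step 2: proof of (B).}
By \eqref{additive}, $D=\E T(Y_B,Y_{B'})$ is a convex combination of the corresponding means at level $k-1$. By Lemma \ref{decor}, \eqref{kappa} and (A), the mean of \eqref{split} is $\prec\ell_k^{-\gamma/5}$ at every distance. This proves (B).

\medskip
\noindent{\em Step 3: the bound for $R$.}
Let $B$ and $B'$ be at distance at most $\ell_k^{1+7\eta}$. Their children are at distance at most $\ell_{k-1}^{1+11\eta}$, and $11\eta<1/25$. So \eqref{gram} applies to every term of \eqref{additive}. Averaging over the rows gives $\|T(Y_B,Y_{B'})-D\|_2\prec M^{-1/2}$. By \eqref{prod}, \eqref{spread} and (A), the $L^2$ norm of \eqref{split} is $\prec\ell_k^{-\gamma/5}$. The matrix $D$ is diagonal and $D\succeq\frac12I$. Lemma \ref{det}(A) now gives $\|R-I\|_2\prec\ell_k^{-\gamma/5}$, which suffices.

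\medskip
\noindent{\em Step 4: the bound for $P$.}
Let $\bar R$ and $W'$ be the averages of $R(A,A')$ and of $\|R(A,A')-I\|^2$ over collinear children of $B$ and $B'$. Put $W=W_B+W_{B'}$. In this average $A$ is uniform among the children of $B$, and $A'$ among those of $B'$. So Lemma \ref{det}(B) gives
\begin{align*}
\avg g_AR(A,A')g_{A'}^T-\bar R&=\avg(g_A-I)+\avg(g_{A'}-I)^T+O(W+\sqrt{WW'})\\
&=O(W+\sqrt{WW'}).
\end{align*}
By the induction hypothesis $\|R(A,A')-I\|_2\le\delta^{1/6}$. So the diagonal matrix $\E\bar R$ satisfies $\E\bar R\succeq\frac12I$. Averaging over the rows gives
\[
\|\bar R-\E\bar R\|_2\prec M^{-1/2},\qquad\|W'\|_2\prec\delta^{1/3}+M^{-1/2}.
\]
We have $\|\sqrt{WW'}\|_2^2\le\|W\|_2\|W'\|_2$. Combining these bounds with \eqref{W}, Lemma \ref{det}(A) and \eqref{exps}, we obtain
\[
\|P(B,B')-I\|_2\prec\delta^{7/6}+M^{-1/4}\prec\ell_k^{-1.15\gamma}.
\]
For small $\ep$ this proves (C). The constants hidden in $\prec$ did not depend on $k$, so one choice of $\ep$ and of the lower bound on $\ell$ serves all levels. \eproof

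\noindent{\bf Proof of Theorem \ref{main}.}~~Choose $\sigma_0$ so small that $\ell$ is as large as required above. Let $\Phi^k$ be the array equal to $\Phi_B$ on each block $B$ of level $k$. Averages are now over the grid points of $[0,\ell_{m+1})^2$. We have $\Phi^{k+1}=g_A\Phi^k$ on each block $A$ of level $k$. So $|\Phi^k(s)|=|\Phi^0(s)|$, which is distributed like $|\Psi(s)|$. By the Cauchy--Schwarz inequality, Lemma \ref{det}(B) and Proposition \ref{induct}(C),
\[
\E\avg|\Phi^{k+1}-\Phi^k|^2\le C\ell_k^{-\gamma}\qquad(0\le k\le m).
\]
The square roots of these bounds are summable. With Lemma \ref{base} we get $\E\avg|\Phi^m-\zeta|^2\le C\ell^{-\gamma}$. This average is an average over $M_m$ strips. By \eqref{var} its variance is $\prec1/M_m$, which tends to $0$ as $n\to\infty$.

The term $\avg|\Phi^{m+1}-\Phi^m|^2$ tends to $0$ in probability, and $\avg|\zeta-\Psi|^2\to J\sigma^2$. The fraction of $\Gamma$ not covered by blocks is at most $2/M_m$. Finally, $\Phi^{m+1}$ is the computed array multiplied by a single $U\in G$. So with probability tending to $1$, the computed array differs from $U^T\Psi$ by at most $C\ell^{-\gamma/2}$ in root mean square over $\Gamma$.

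The field $U^T\Psi$ is the transform of a tuple $(x_j')$ equivalent to $(x_j)$. By Parseval's identity $\|\hat x_j-x_j'\|\le C\ell^{-\gamma/2}p_jn$. Since $\|x_j'\|/(p_jn)\to1$ and $\ell\ge\frac12\sigma^{-1/K_3}$, the error bound follows. The cost is counted in Section 4. \eproof

\noindent{\bf Proof of Theorem \ref{blind}.}~~Run the algorithm on the moduli of the observations $\beta(s)$, and let $\hat\psi_j$ be the transforms of its output. For each of the $2^J$ ways of conjugating some of the $\hat\psi_j$, compute
\[
\rho=\avg_\Gamma\ \overline{\sgn\beta}\prod_j\sgn\hat\psi_j,\qquad\sgn u=u/|u| .
\]
By \eqref{cov}, the covariance of $\Psi(s)$ and $\Psi(t)$ tends to $0$ outside a vanishing fraction of the pairs $s,t$. So averages over $\Gamma$ of bounded functions of $\Psi(s)$ converge in probability to their expectations. In particular the fraction of points where some $|\psi_j|\le t$ is at most $Jt^2+o(1)$. At the other points we use $|\sgn(u+e)-\sgn u|\le2|e|/|u|$.

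Taking $t$ to be a small power of $\sigma$, Theorem \ref{main} gives
\[
\rho=e^{i\sum\theta_j}\avg_\Gamma\prod_{j\in S}(\overline{\sgn\psi_j})^2+O(\sigma^{c}).
\]
Here $S$ is the set of factors that appear as twins, and the $\theta_j$ are the phase offsets. The average equals $1$ if $S$ is empty and tends to $0$ otherwise. So the choice with the largest $|\rho|$ contains no twins, and $\arg\rho$ gives $\sum\theta_j$ within $O(\sigma^c)$. Divide $\hat x_1$ by $\sgn\rho$, and decrease $c$ and $\sigma_0$. \eproof

\section{Implementation}

We count real arithmetic operations, elementary function evaluations and Gaussian draws at unit cost. In Algorithm 1, a quantized pattern of probability $t$ needs $1/t$ trials on average. So the expected number of trials is at most the number of patterns, which depends only on $\sigma$ and the $p_j$. Each trial draws a Gaussian vector of bounded dimension with covariance \eqref{cov}. The initialization therefore has expected cost $O_\sigma(n^2)$.

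In Algorithm 2, a block of level $k$ takes part in $O(\ell_k^{7\eta})$ comparisons of cost $O(\ell_k)$. Its projection costs $O(\ell_k^{1.1})$, and the search over roots costs $O(M_{k-1}^5)$. So each level costs $O(n^2)$, and there are $O(\log\log n)$ levels. The least squares fits are inverse FFTs. The total is $O_\sigma(n^2\log n)$. The precomputation runs the algorithm $O(\sqrt n\log\log n)$ times and finds approximate leading eigenvectors of matrices of order at most $n^{1/(1+\eta)}$. Its expected cost is $O_\sigma(n^3)$.

We report no experiments. The constant in the initialization is far too large for practical use, and the proof gives very small values of $\sigma_0$ and $c$. It would be interesting to know whether an alternating scheme such as that of \cite{CLW} can replace the rejection sampling. The best exponent $c$, real or non-Gaussian images, and factors of very different sizes are not treated here.

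\appendix
\section{Decay of correlations}

We prove Lemma \ref{decor} for vertical strips. For $r\le3000$ it follows from the Cauchy--Schwarz inequality, so let $r>3000$. Widen the strips to include the windows. They become $[a,a+L']\times\R$ and $[a',a'+L']\times\R$ with $L'=1001L$, and they are disjoint modulo $n$. We first treat linear functionals. We then pass to general ones by a Hermite expansion, as in Gebelein's inequality \cite{Geb}.

\medskip
\noindent{\em Step 1: linear functionals.}
Let $\Sigma$ be the covariance of $\Psi$. For $0<\tau<1$ put $\|u\|_*^2=\langle\Sigma u,u\rangle+\tau^2\|u\|^2$. Let $u$ and $u'$ be supported on grid points, distinct modulo $n$, in the two strips. We claim that for every fixed integer $K\ge2$ and all large $L$,
\begin{equation}\label{linear}
|\langle\Sigma u,u'\rangle|\le\varrho\,\|u\|_*\|u'\|_*,\qquad\varrho=C_K\tau^{-1/K}/r .
\end{equation}
It is enough to consider one real component of one factor $\psi_j$. For $k\in\Lambda_j$ put
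\[
f(k)=\frac1n\sum_su(s)e^{2\pi i(k_1(s_1-a)+k_2s_2)/n},
\]
and define $f'$ from $u'$ and $a'$. Then $\|f\|^2=2p_j^2\langle\Sigma u,u\rangle\le Q^2\|u\|^2$, and
\[
2p_j^2\langle\Sigma u,u'\rangle=\sum_{k\in\Lambda_j}e^{2\pi ik_1(a-a')/n}f(k)\overline{f'(k)} .
\]
The partial sums of the exponential are $O(n/(rL))$. Let $\nabla$ be the forward difference in $k_1$ within $\Lambda_j$. Sum by parts, and bound the end value of each sequence by its mean modulus plus its total variation. This gives
\[
|\langle\Sigma u,u'\rangle|\le\frac{Cn}{rL}\Bigl(\frac1n\|f\|\|f'\|+\|\nabla f\|\|f'\|+\|f\|\|\nabla f'\|\Bigr).
\]
So \eqref{linear} follows from the estimate
\begin{equation}\label{markov}
\|\nabla f\|\le C_K\tau^{-1/K}\frac Ln(\|f\|+\tau\|u\|).
\end{equation}

To prove \eqref{markov}, put $h=\lceil\tau^{1/K}n/L\rceil$. If $h=1$ the estimate is trivial. Otherwise $h\le2\tau^{1/K}n/L$, and $Kh\le n/2$ for large $L$. For either choice of sign, interpolate $t\mapsto e^{i\vartheta t}$ at the $K$ nodes $\pm ih$, $0\le i<K$, and evaluate at $t=1$. Writing $l$ for the index of the node, we get
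\[
e^{i\vartheta}-1=\sum_{l<K}c_l^\pm e^{\pm ilh\vartheta}+O_K(h^{K-1}|\vartheta|^K),\qquad|c_l^\pm|\le C_K/h .
\]
Take $\vartheta=2\pi(s_1-a)/n$, so that the remainder is $O_K(\tau/h)$. Use the plus sign on the left half of $\Lambda_j$ and the minus sign on the right half. Then $\nabla f$ is a combination of shifts of $f$ that stay in $\Lambda_j$, plus the transform of an array of norm $O_K(\tau\|u\|/h)$. This proves \eqref{markov}.

\medskip
\noindent{\em Step 2: general functionals.}
Given $\Psi$, the variables $F$ and $F'$ are independent. So they have the same covariance as $\bar F=\E(F\mid\Psi)$ and $\bar F'=\E(F'\mid\Psi)$. The function $\bar F$ depends on the values of $\Psi$ at $O(L^5)$ grid points. It is an integral against Gaussian densities of width $\sigma$ centered at $\Psi(s)$ and at $\prod_j\psi_j(s)$. Thus it is a smooth function of arbitrary such values, with derivatives of polynomial growth. Differentiate the densities, and use H\"older's inequality and $\sigma\ge L^{-2K_3}$. This gives
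\[
\|D\bar F\|_2+\|D^2\bar F\|_2\le L^{C_0},
\]
where $C_0$ does not depend on $\ep$ or $K$. Put $\tau=L^{-C_0-11}$, and choose $K$ so large that $\varrho\le L^\ep/r$ for large $L$.

With $u_q=\E D^q\bar F$ and $u'_q=\E D^q\bar F'$, the Hermite expansion gives
\[
\E\langle F,F'\rangle-\langle\E F,\E F'\rangle=\sum_{q\ge1}\frac1{q!}\langle\Sigma^{\otimes q}u_q,u_q'\rangle .
\]
The norm of a tensor product of bilinear forms on Hilbert spaces is the product of their norms. Apply \eqref{linear} in the first slot, and the Cauchy--Schwarz inequality for $\Sigma$ in the others. The Hermite expansions of $\bar F$ and $D\bar F$ show that
\[
\sum_{q\ge1}\frac1{q!}\bigl\langle((\Sigma+\tau^2I)\otimes\Sigma^{\otimes(q-1)})u_q,u_q\bigr\rangle
\le\|\bar F\|_2^2+\tau^2\|D\bar F\|_2^2\le N(F)^2 .
\]
So the covariance is at most $\varrho N(F)N(F')$ in modulus.

If $F$ is even in $\zeta$, then $\bar F$ is even in $\Psi$, and so $u_1=0$. We may then apply \eqref{linear} in the first two slots of every remaining term. The corresponding sum is at most
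\[
\|\bar F\|_2^2+2\tau^2\|D\bar F\|_2^2+\tau^4\|D^2\bar F\|_2^2\le N(F)^2 .
\]
So the covariance is at most $\varrho^2N(F)N(F')$ in modulus. \eproof

\end{document}
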